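# A discrete-time correction of Shepp's formula, with uniform error bounds for moving sums of normal random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the moving sums of $L$ i.i.d. normal random variables reach a threshold within $M$ steps. Its continuous-time analogue is given by Shepp's formula. We correct that formula for discrete time and prove that, for large $L$, the relative error is at most $C/L$, with one constant $C$ for all horizons $M\ge L$ and all standardised thresholds $h\ge0$. For bounded $h\ge 0$ the error is $O(L^{-3/2})$, again uniformly in $M\ge L$. For fixed $h\ge0$ we obtain the average run length, which is of order $L$, with an additive error tending to zero. For fixed $h\ge6/5$ we find the $L^{-3/2}$ term of the exponential decay rate of the non-crossing probability, in closed form in terms of Shepp's constant.

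## 1 Introduction: Statement of the problem

Consider i.i.d. normal random variables $\varepsilon_1,\varepsilon_2,\dots$ with mean $\mu$ and variance $\sigma^2>0$. Their standardised moving sums with window length $L$ are
$$\xi_n=\frac{\varepsilon_{n+1}+\dots+\varepsilon_{n+L}-\mu L}{\sigma\sqrt L},\qquad n=0,1,\dots$$
We are interested in three characteristics of this sequence.

(a) The boundary crossing probability (BCP) $1-F_L(M,h)$, where
$$F_L(M,h)=\Pr\Big(\max_{0\le n\le M}\xi_n<h\Big).$$

(b) The average run length $\mathrm{ARL}_L(h)=\mathbb E\min\{n\ge0:\xi_n\ge h\}=\sum_{M\ge0}F_L(M,h)$.

(c) The decay rate $\Lambda_L(h)=-\lim_{M\to\infty}(L/M)\log F_L(M,h)$.

These quantities are needed to calibrate scan statistics and moving-sum control charts. Glaz, Naus and Wang [8] approximate them accurately through normal integrals whose dimension grows with $L$. An alternative is to pass to continuous time, where Shepp [18] found the BCP exactly, and then to correct for discreteness.

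Noonan and Zhigljavsky [14] took the second route for $M\le L$. For $M>L$ they used a Markov approximation and left the correction of Shepp's formula open. In [16] they proposed shifting the threshold in Shepp's determinants by about $0.82/\sqrt L$. Their approximations perform remarkably well in simulations, but they come without error bounds.

The closest rigorous result that we know is due to Fang and Siegmund [6]. It covers exponential families and thresholds $h=a\sqrt L$ with $a>0$ fixed, and for $M\ge L$ it gives a relative error $C(a)(\log L)^2/L$. It does not cover bounded thresholds, for which crossings are not rare.

Threshold shifts go back to Chernoff [4] and Siegmund [19]. They have been justified for random walks and diffusions by using the Markov property; see [2,5,9]. At the next order a delay of a quarter of a time step appears. It is contained in Lotov's expansions for the Gaussian random walk [12], and Mannella [13] derived it formally for one-dimensional diffusions; see also [10]. Moving sums are not Markov, and these results do not apply to them.

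In this paper we give a single correction of Shepp's formula and bound its error simultaneously for all $M\ge L$ and $h\ge0$. The proof replaces continuous monitoring by discrete monitoring one time step at a time, in the manner of Lindeberg. Where the two kinds of monitoring meet we insert a weight that cancels the leading error. This weight is analogous to a Jastrow factor in many-body theory [11]. Every increment enters the moving sums twice, $L$ steps apart, and the main task is to show that its second appearance does not destroy the cancellation.

Section 2 states the results. Section 3 collects one-dimensional estimates. Sections 4 and 5 treat moderate and high thresholds. Section 6 deals with the average run length and Section 7 with the decay rate.

## 2 Boundary crossing probabilities: discrete and continuous time

We write $\varphi$ and $\Phi$ for the standard normal density and c.d.f., $\bar\Phi=1-\Phi$, and $\varphi_v$ for the $N(0,v)$ density. The Riemann zeta function is $\zeta_{\rm R}$. Constants $c,C>0$ may change from line to line. They are absolute unless $h$ has been fixed.

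### 2.1 Continuous-time (diffusion) approximation

Let $W$ be a two-sided Brownian motion and $\zeta_t=W(t+1)-W(t)$. Then $(\xi_n)$ has the law of $(\zeta_{n/L})$. Put
$$F(T,h)=\Pr\Big(\max_{0\le t\le T}\zeta_t<h\Big),\qquad \Lambda(h)=-\lim_{T\to\infty}T^{-1}\log F(T,h).$$
The number $\Lambda(h)$ is Shepp's constant. Accurate numerical methods for $F$ and $\Lambda$ are given in [15].

Shepp [18] computed $F(T,h)$ for all $T$. For an integer $T=n$ his result is as follows. On the event $\{\max_{[0,n]}\zeta_t<h\}$, the variables $y_i=\sum_{0\le k<i}(h-\zeta_k)$ have the non-normalised density
$$\det\big[\varphi(y_i-y_{k+1}+h)\big]_{i,k=0}^n,\qquad 0=y_0<y_1<\dots<y_{n+1}.\tag{2.1}$$
In particular, $F(1,h)=\Phi(h)^2-\varphi(h)[h\Phi(h)+\varphi(h)]$.

We use Slepian's inequality [20] repeatedly. For a Gaussian vector with given means and variances, it says that the probability that all coordinates lie below given levels is nondecreasing in the covariances. The same holds with "above" in place of "below".

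This inequality and the independence of $\zeta$ at lags at least 1 give
$$F(1,h)^{\lceil T\rceil}\le F(T,h)\le F(1,h)^{\lfloor (T+1)/2\rfloor}.$$
Hence
$$-\log F(T,h)\asymp T(1+h)\varphi(h)\qquad(T\ge1,\ h\ge0).\tag{2.2}$$

### 2.2 Corrected diffusion approximation, formulation

Let $\rho=-\zeta_{\rm R}(1/2)/\sqrt{2\pi}\approx0.5826$. Siegmund's function [19] is
$$\nu(x)=\frac2{x^2}\exp\Big\{-2\sum_{n\ge1}\frac{\Phi(-x\sqrt n/2)}n\Big\},\qquad\nu(0)=1 .$$
Chang and Peres [3] showed that near zero $\log\nu$ is a convergent power series beginning with
$$\log\nu(x)=-\rho x-\frac{\zeta_{\rm R}(-1/2)}{24\sqrt{2\pi}}\,x^3+O(x^5).\tag{2.3}$$

**Approximation.** *Approximate $F_L(M,h)$ by*
$$\widehat F_L(M,h)=F(T,b)^R,\tag{2.4}$$
*where*
$$b=h+\rho\sqrt{2/L},\qquad T=\frac{M+1/2}{L},\qquad R=e^{\rho x_L}\nu(x_L),\qquad x_L=h\sqrt{2/L}.$$

The symbols $b,T,R,x_L$ keep these meanings below. By (2.3), $R=1+O(h^3L^{-3/2})$ for $0\le h\le\sqrt L$, so the exponent matters only for high thresholds.

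### 2.3 Accuracy of the approximation

**Theorem 1.** *There are absolute constants $C$ and $L_0$ such that, for all $L\ge L_0$, $M\ge L$ and $h\ge0$,*
$$\left|\frac{1-F_L(M,h)}{1-\widehat F_L(M,h)}-1\right|\le\left|\frac{\log F_L(M,h)}{\log\widehat F_L(M,h)}-1\right|\le C\min\left\{\frac{(1+h)^3}{L^{3/2}},\ \frac1L\right\}.\tag{2.5}$$

**Theorem 2.** *(a) Uniformly in $h\ge0$, as $L\to\infty$,*
$$\mathrm{ARL}_L(h)=\big(1+O(L^{-1})\big)\,L\int_0^\infty F(t,b)^R\,dt .$$
*(b) For fixed $h\ge0$, as $L\to\infty$,*
$$\mathrm{ARL}_L(h)=L\int_0^\infty F(t,b)\,dt+O(L^{-1/2}\log L).$$

**Theorem 3.** *For fixed $h\ge6/5$, as $L\to\infty$,*
$$\Lambda_L(h)=\Lambda(b)-\frac{\zeta_{\rm R}(-1/2)}{12\sqrt\pi}\,\frac{\Lambda_3(h)}{L^{3/2}}+o(L^{-3/2}),$$
*where*
$$\Lambda_3(h)=\big(8\Lambda(h)-h^2\big)\Lambda'(h)-5h\Lambda(h)+3\int_h^\infty\Lambda(u)\,du .$$

For the ratio of logarithms in (2.5), both orders $L^{-1}$ and $L^{-3/2}$ are attained; see Remarks 1 and 2. We make no attempt to give numerical values of $C$ and $L_0$.

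The first inequality in (2.5) holds because $1-e^{-u}$ is increasing, concave and zero at the origin. Only the second needs proof.

## 3 Discrete-time correction for the Brownian motion

### 3.1 The boundary layer

Let $Z$ be a standard Brownian motion, started at $x$ under $\mathbb E_x$. Define three symmetric kernels:
$$G(x,y)=\varphi(y-x),\qquad Q(x,y)=\varphi(y-x)\mathbf 1(x,y>\rho),\qquad P(x,y)=p_1(x,y),$$
where $p_t(x,y)=[\varphi_t(y-x)-\varphi_t(y+x)]\mathbf 1(x,y>0)$. They describe one step without monitoring, with discrete monitoring at level $\rho$, and with continuous monitoring at level 0.

Let $\tau=\min\{n\ge1:Z_n\le\rho\}$. For $x>\rho$ put
$$V(x)=x-\mathbb E_xZ_\tau,\qquad j(x)=V(x)/x,$$
and put $V(x)=j(x)=0$ for $x\le\rho$. The Markov property gives $QV=V$.

Let $H,H_1,H_2,\dots$ be i.i.d. ladder heights of the Gaussian random walk. It is known that $\mathbb EH=2^{-1/2}$ and $\mathbb EH^2/(2\mathbb EH)=\rho$; see [3,19]. By Wald's identity,
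$$V(\rho+y)=\mathbb EH\sum_{n\ge0}\Pr(H_1+\dots+H_n<y),\qquad y>0.\tag{3.1}$$
The variable $H$ has a density and exponential moments. Stone's renewal theorem [21] therefore shows that (3.1) equals $y+\rho+O(e^{-cy})$. Fix $\theta>0$ such that
$$|V(x)-x|+|j(x)-1|\le Ce^{-4\theta x}\qquad(x>0).\tag{3.2}$$
Note also that $c\le j\le C$ on $(\rho,\infty)$.

Let $J$ denote multiplication by $j$. The error made in one step is the kernel
$$\mathcal E=QJ-JP .$$
Since $QV=V$ and $P$ preserves the function $x\mapsto x$ on $(0,\infty)$, we obtain, with the help of (3.2),
$$\int\mathcal E(x,y)\,y\,dy=0,\qquad|\mathcal E(x,y)|\le Ce^{-2\theta(x+y)}\mathbf 1(x,y>0).\tag{3.3}$$

**Lemma 1.** *We have*
$$\int_0^\infty(V(x)-x)\,dx=-\frac18,\qquad c_*:=\iint V(x)\mathcal E(x,y)y^3\,dx\,dy=\frac{\zeta_{\rm R}(-1/2)}{2\sqrt{2\pi}} .$$

The proof is in Appendix A. The first constant accounts for the half step in $T$. The second is needed only for Theorem 3.

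### 3.2 Estimates for the kernels

**Lemma 2.** *For $\kappa>0$, real $x$ and integers $n\ge1$,*
$$\mathbb E_x\big[e^{\kappa|Z_n-x|/\sqrt n};\ Z_1,\dots,Z_n>0\big]\le C_\kappa\frac{1+|x|}{\sqrt n}.$$
*Consequently, if $Z$ is given a drift of modulus at most $n^{-1/2}$, then $\Pr_x(Z_1,\dots,Z_n>0)\le C(1+|x|)/\sqrt n$.*

This standard estimate is proved in Appendix B.

Call $f$ a *layer* if $|f(x)|\le Ce^{-2\theta x}\mathbf 1(x>0)$. Call it a *centred layer* if also $\int xf(x)\,dx=0$. For $m\ge1$ put
$$\|f\|_m=\int|f(y)|e^{\theta|y|/\sqrt m}\,dy .$$
The operators $G^n$ with $n\le m$ are uniformly bounded in this norm. For $u>0$ and $1\le n\le m$,
$$\|Q^n(u,\cdot)\|_m+\|p_n(u,\cdot)\|_m\le \frac{C(1+u)e^{\theta u}}{\sqrt n},\qquad\|\partial_u^ip_n(u,\cdot)\|_m\le\frac{C_ie^{\theta u}}{n^{i/2}}.\tag{3.4}$$
The first bound follows from Lemma 2 and the second from Gaussian scaling.

**Lemma 3.** *Let $0\le g\le n\le m$ be integers, $m\ge 1$, and let $f$ be a layer.*

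*(a) $\|Q^nf\|_m\le C(1+n)^{-1/2}$ and $\sup|Q^nf|\le C(1+n)^{-1}$.*

*(b) If $f$ is centred, then $\|P^nf\|_m\le C(1+n)^{-3/2}$ and $|P^nf(y)|\le C(1+|y|)(1+n)^{-5/2}$.*

*(c) If $f$ is centred, then $\|Q^{n-g}JP^gf\|_m\le C(1+n)^{-1/2}\big[(1+n)^{-1}+(1+g)^{-3/2}\big]$.*

*(d) $\|Q^mf-P^mJf\|_m\le C/m$.*

*Proof.* (a) The first bound follows from (3.4). For the second, split $Q^n$ into two halves and use $Q^i(x,y)\le Ci^{-1/2}$.

(b) We may assume $n\ge1$. The expression for $p_n(u,y)$ is odd in $u$, and its linear Taylor term at $u=0$ integrates to zero against $f$. The remainder is controlled by $\partial_u^3p_n$. Now use (3.4) and $|\partial_u^3p_n(u,y)|\le C|y|n^{-5/2}$.

(c) Telescoping gives
$$Q^{n-g}JP^gf=JP^nf+\sum_{i=g}^{n-1}Q^{n-1-i}\mathcal EP^if .$$
By (b) and (3.3), $(1+i)^{5/2}\mathcal EP^if$ is a layer. By (a), the sum has norm at most
$$C\sum_{i=g}^{n-1}(1+i)^{-5/2}(n-i)^{-1/2}\le C(1+n)^{-1/2}(1+g)^{-3/2}+C(1+n)^{-2}.$$

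(d) Similarly, $JQ^mf-P^mJf=\sum_{i<m}P^i\mathcal E^*Q^{m-1-i}f$, where $\mathcal E^*$ is the transpose of $\mathcal E$. By (a) and (3.3), $(m-i)\mathcal E^*Q^{m-1-i}f$ is a centred layer. By (b), the sum has norm at most $C\sum_{i<m}(1+i)^{-3/2}(m-i)^{-1}\le C/m$. Finally, $\|(J-1)Q^mf\|_m\le C/m$ by (a) and (3.2). ∎

## 4 Discrete-time correction for the moving sums, $h\le c\sqrt L$

**Proposition 1.** *There is $c_1\in(0,1/8]$ such that, if $M\ge16$, $h\ge0$ and $(1+h)^2\le c_1L/4$, then*
$$|\log F_L(M,h)-\log F(T,b)|\le C\varphi(b)L^{-3/2}\big[(1+h)^4T+T^{-1}\big].$$

Together with (2.2) and (2.3), this proves Theorem 1 for $h\le L^{1/6}$.

Throughout the proof, $N\ge4$ is the largest power of two not exceeding $\min\{M/4,\ c_1L/(1+h)^2\}$.

### 4.1 From continuous to discrete monitoring

Put $B(t)=\sqrt L\,W(t/L)$ and
$$X_t=\frac{b\sqrt L-B(t+L)+B(t)}{\sqrt2}.$$
On any interval of length $L$, the process $X$ has the increments of a standard Brownian motion. Moreover,
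$$F(T,b)=\Pr\big(X>0\text{ on }[-\tfrac14,M+\tfrac14]\big),\qquad F_L(M,h)=\Pr(X_0,\dots,X_M>\rho).$$
For integers $0\le k\le l\le M$ define the weight
$$w_{k,l}=\prod_{0\le i<k}\mathbf 1(X_i>\rho)\cdot j(X_k)\,\mathbf 1(X>0\text{ on }[k,l])\,j(X_l)\cdot\prod_{l<i\le M}\mathbf 1(X_i>\rho).$$

We pass from the indicator of the first event to that of the second by the following moves.

1. Two *end moves* replace the conditions on $[-\frac14,0]$ and $[M,M+\frac14]$ by $j(X_0)$ and $j(X_M)$. This gives $w_{0,M}$.
2. *Step moves* raise $k$ to $\lfloor M/2\rfloor$, one unit at a time, and then lower $l$ to the same value.
3. A *final move* replaces $j(X_k)^2$ by $\mathbf 1(X_k>\rho)$.

Consider one move $w\to w'$. Reversing and translating time, we may assume that it concerns the left factor $j$ and takes place at time 0. The monitored integer times then form an interval $[-k,M-k]$ with $k\le M/2$. Put
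$$a=\min\{N,k+1\},\qquad d=\min\big\{N,\ 1+\operatorname{dist}(\{-L,L\},\{-k,M-k\})\big\}.$$
For a step move, let $g\ge1$ be the distance between the two factors $j$ before the move.

The difference $D=w'-w$ is the product of the conditions common to $w$ and $w'$ and of
$$\delta=\begin{cases}j(X_0)-\mathbf 1(X>0\text{ on }[-\frac14,0])&\text{(end move)},\\ \mathbf 1(X_0>\rho)j(X_1)-j(X_0)\mathbf 1(X>0\text{ on }[0,1])&\text{(step move)},\\ \mathbf 1(X_0>\rho)-j(X_0)^2&\text{(final move)}.\end{cases}$$
Here a *condition at time $t$* is one of the factors $\mathbf 1(X_t>0)$, $\mathbf 1(X_t>\rho)$, $j(X_t)$. By (3.2),
$$|\delta|\le C\exp\Big\{-\theta|X_0|+\theta\max_{|t|\le1}|X_t-X_0|\Big\}.\tag{4.1}$$

Let $w_{\rm far}$ be the product of the conditions at times $|t|\ge3L$. We have $j(x)\asymp\mathbf 1(x>\rho)$, and the covariances of $X$ are nonnegative. Slepian's inequality therefore gives
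$$\min(\mathbb Ew,\mathbb Ew')\ge c\,F(6,0)\,\mathbb Ew_{\rm far}.\tag{4.2}$$
This inequality is what makes our bounds uniform in $M$.

### 4.2 The local kernel

For $m=1,2,4,\dots,N/2$, let $D_m$ be obtained from $D$ by deleting all conditions at times in $\pm L+(-m,m)$.

The covariance $\frac12(L-|t-s|)_+$ of $X_t$ and $X_s$ is affine in $t\in[-m,m]$ unless $s$ lies in $(-m,m)$ or in $\pm L+(-m,m)$. So the bridge of $X$ over $[-m,m]$ is a Brownian bridge independent of the values $X_s$ at all other times $s$.

Averaging over this bridge, we may replace the product of $\delta$ and the conditions on $[-m,m]$ by
$$K_m(X_{-m},X_m)\big/\varphi_{2m}(X_m-X_{-m}).\tag{4.3}$$
This is valid in both $\mathbb ED_m$ and $\mathbb ED_{2m}$. Here $K_m$ is the Brownian transition kernel from time $-m$ to time $m$, weighted by that product.

We claim that
$$\|K_m\|:=\iint|K_m(x,y)|e^{\theta(|x|+|y|)/\sqrt m}\,dx\,dy\le\frac{C\eta_m}{\sqrt{m\min(m,a)}},\tag{4.4}$$
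where
$$\eta_m=m^{-1}+g^{-3/2}\ \text{(step move)},\qquad\eta_m=m^{-1/2}\ \text{(end move)},\qquad\eta_m=1\ \text{(final move)}.$$

*Step move.* Put $k'=\min(k,m)$. If $g>m$, then $K_m=G^{m-k'}Q^{k'}\mathcal EP^{m-1}$. If $g\le m$, the last factor is replaced by $P^{g-1}JQ^{m-g}$. By (3.3), $e^{2\theta x}\mathcal E(x,\cdot)$ is a centred layer. Apply Lemma 3(b) or (c) in the second variable and then Lemma 3(a) in the first.

*End move.* Run $Z$ backwards in time from $Z_0=u$ and evaluate $\delta$ on $Z$. Then
$$K_m(x,y)=\int_0^\infty\mathbb E_u\big[\delta\,\varphi_{m-1/4}(x-Z_{-1/4})\big]p_m(u,y)\,du .$$
We have $\|\varphi_{m-1/4}(\cdot-z)-\varphi_{m-1/4}\|_m\le Cm^{-1/2}|z|e^{\theta|z|}$. By (3.2) and (3.4), replacing $x-Z_{-1/4}$ by $x$ therefore costs $O(1/m)$ in norm. What remains is $\varphi_{m-1/4}(x)P^mf(y)$, where $f(u)=j(u)-1+2\bar\Phi(2u)$ for $u>0$. By Lemma 1, $\int uf(u)\,du=-\frac18+\frac18=0$, so Lemma 3(b) applies.

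*Final move.* Here
$$K_m(x,y)=\int_\rho^\infty Q^m(x,u)\big(1-j(u)^2\big)Q^m(u,y)\,du,$$
and (4.4) follows from (3.2) and (3.4).

### 4.3 Restoring the deleted conditions

A deleted condition matters only if $X$ is near the boundary both around time 0 and around time $\pm L$. The next lemma shows that this is sufficiently unlikely.

**Lemma 4.** *Let $\Xi=\varphi(b)(aNL)^{-1/2}\,\mathbb Ew_{\rm far}$. If $c_1$ is small enough, then $|\mathbb ED_{N/2}|\le C\Xi\,\eta_{N/2}$ and*
$$|\mathbb E(D_m-D_{2m})|\le C\,\Xi\,\eta_m\,\frac mN\min\{1,\sqrt{m/d}\},\qquad m=1,2,4,\dots,N/4.\tag{4.5}$$
*The bound (4.5) with $m=1$ also holds for $|\mathbb E(D-D_1)|$.*

*Proof.* We first prove (4.5), in four steps.

*Step 1: reduction to two paths.* Make the replacement (4.3) and then take absolute values. Write $X'_t=X_{t\pm L}$. The product of the conditions present in $D_m$ but not in $D_{2m}$ differs from 1 by at most
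$$C\sum_\pm\exp\Big\{-\theta\Big(\min_{|t|\le2m}X'_t\Big)_+\Big\}.\tag{4.6}$$
A sign contributes only if $\pm L+[-2m,2m]$ contains a monitored integer time. Fix such a sign. Since $M\ge4N$, the path $X'$ is monitored at all integers of at least one of the intervals $[2m,N]$ and $[-N,-2m]$.

Of the remaining conditions we keep $w_{\rm far}$. We also keep the requirements $X_t>0$ and $X'_t>0$ at the respective monitored integers with $2m\le|t|\le N$. All other conditions are bounded by a constant. The variable $w_{\rm far}$ is independent of the rest and contributes its expectation.

*Step 2: the starting values.* Condition on the increments of $B$ within the windows $iL+[-N,N]$, $i=-1,0,1,2$. They determine $X_t-X_0$ and $X'_t-X'_0$ for $|t|\le N$.

Conditionally, $X_0$ and $X'_0$ are independent and normal with variance $(L-2N)/2$. The mean of $X_0$ is $(b\sqrt L-U)/\sqrt2$, where $U=B(N)-B(0)+B(L)-B(L-N)$. Their conditional densities at $u$ and $u'$ are therefore at most
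$$CL^{-1/2}\varphi(b)\,e^{\beta(U+\sqrt2u)}\quad\text{and}\quad CL^{-1/2},\qquad\text{where }\beta=b/\sqrt L .\tag{4.7}$$
Since $b\le1+h$, we have $\beta\sqrt N\le\sqrt{c_1}$. We now use (4.7) and treat $u,u'$ as variables of Lebesgue integration.

*Step 3: the outer times.* Condition on the increments in the inner windows $iL+[-2m,2m]$. Let $B^*$ be the largest oscillation of $B$ in one of these windows.

The part of $e^{\beta U}$ coming from the outer increments has bounded mean. After normalisation, it gives $X$ and $X'$ drifts of modulus at most $\beta$.

Four random walks run outwards from the times $\pm2m$, two for $X$ and two for $X'$. Their mutual covariances are nonpositive. By Slepian's inequality, the probability that all four survive is at most the product of their survival probabilities.

By Lemma 2, a walk that starts at $z$ and is monitored up to $|t|=n\le N$ survives with probability at most $C\min\{1,\sqrt{m/n}\}(1+|z|/\sqrt m)$. One walk of $X$ and one of $X'$ have $n=N$. The other walk of $X$ has $n\ge a-1$. If $d>4m$, the other walk of $X'$ has $n\ge d-1$. Hence the outer times contribute at most
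$$C\,\frac mN\min\{1,\sqrt{m/a}\}\min\{1,\sqrt{m/d}\}\Big(1+\frac{|u|+|u'|+B^*}{\sqrt m}\Big)^4\mathbf 1(u'\ge-CB^*).\tag{4.8}$$
The indicator is present because $X'$ must be positive at one of the times $\pm2m$.

*Step 4: the inner times.* Integrate over $u'$ the product of the exponential in (4.6) and the last two factors of (4.8). The result is at most $C\sqrt m\,(1+(|u|+B^*)/\sqrt m)^5$. The remaining exponential from (4.7) is at most $e^{C\beta(|u|+B^*)}$.

Change the variable $u$ to $x=X_{-m}$ and condition on $X_m-X_{-m}=y-x$. The density of this increment cancels the denominator in (4.3). Conditionally, $|u|+B^*\le C(|x|+|y|)+\sqrt m\,\widetilde B$, where $\widetilde B$ has Gaussian tails uniformly in all parameters. If $c_1$ is small in terms of $\theta$, the integral over $x$ and $y$ is at most $C\|K_m\|$.

Collecting the factors, we get
$$|\mathbb E(D_m-D_{2m})|\le C\,\mathbb Ew_{\rm far}\,\frac{\varphi(b)}L\,\frac mN\min\{1,\sqrt{m/a}\}\min\{1,\sqrt{m/d}\}\,\sqrt m\,\|K_m\| .$$
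Now (4.4) and $N\le L$ give (4.5).

For $D-D_1$, repeat the argument with $m=1$, using the bound (4.1) in place of (4.3). For $D_{N/2}$, keep only (4.3) and $w_{\rm far}$. The first bound in (4.7) and the last part of Step 4 then give $C\,\mathbb Ew_{\rm far}\,\varphi(b)L^{-1/2}\|K_{N/2}\|$, as required. ∎

### 4.4 Proof of Proposition 1

Sum the bounds of Lemma 4 over $m$ and use (4.2). We find that $|\log\mathbb Ew'-\log\mathbb Ew|$ is at most $C\varphi(b)L^{-1/2}$ times
$$\frac1N\quad\text{(end and final moves)},\qquad\frac1{\sqrt{aN}}\Big[\frac{\log(2N/d)}N+g^{-3/2}\Big]\quad\text{(step moves)}.$$

For $n<N$, at most $Cn$ step moves have $\min(a,d)\le n$. Summing over the step moves,
$$\sum\sqrt{N/a}\,\log(2N/d)\le C\sum\big(N/\min(a,d)\big)^{3/4}\le CM .$$
If $g>N$, the term $g^{-3/2}$ is absorbed by the first term in the bracket. If $g\le N$, then $a=N$, and each value of $g$ occurs once.

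The total over all moves is therefore at most $C\varphi(b)L^{-1/2}MN^{-2}$. Since $N\asymp\min\{M,L/(1+h)^2\}$, the proposition follows. ∎

## 5 High thresholds, $h\ge L^{1/6}$

**Proposition 2.** *Uniformly in $M\ge L$ and $h\ge L^{1/6}$, as $L\to\infty$,*
$$-\log F_L(M,h)=R\,\big[Tb\varphi(b)+2\bar\Phi(b)\big]\big(1+O(L^{-1})\big).$$

The right side is of order $T\nu(x_L)h\varphi(h)$, and $\nu(x)\asymp(1+x)^{-2}$. Call a quantity *negligible* if it is $O(L^Ce^{-ch^2}\varphi(h))$. An error of $M$ times a negligible quantity is admissible in Proposition 2.

### 5.1 The case $M\le L$

For complex $\beta$ put
$$q_n(\beta)=\mathbb E_0\big[e^{\beta Z_n-n\beta^2/2};\,Z_1,\dots,Z_n>0\big],\qquad\psi_M=\sum_{n=0}^Mq_nq_{M-n}.$$
If $M\le L$, the increments of $\xi_0,\dots,\xi_M$ are i.i.d. $N(0,2/L)$. They are independent of $(\xi_0+\xi_M)/2$, which has variance $v=1-M/(2L)$.

Decompose according to the position of the maximum, and use
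$$\varphi_v(y)=\frac1{2\pi}\int e^{vs^2/2-sy}\,dk,\qquad s=z+ik.$$
This shows that $\max_{n\le M}\xi_n$ has density
$$\varphi(z)\int\varphi(k)\,\psi_M(\beta)\,dk,\qquad\beta=s/\sqrt{2L}.\tag{5.1}$$
Since $|\psi_M(\beta)|\le(M+1)e^{k^2/4}$, the range $|k|>z/2$ contributes negligibly to the integral of (5.1) over $z\ge h$.

Let $|k|\le z/2$. The Sparre Andersen identity [7, Ch. XII] extends to complex $\beta$ by analyticity and gives
$$\sum_M\psi_Mu^M=\frac{A(u)}{(1-u)^2},\qquad A(u)=\exp\Big\{-2\sum_{n\ge1}\frac{u^n}n\Phi(-\beta\sqrt n)\Big\}.$$
We have $|2\Phi(-\beta\sqrt n)|\le e^{-n\operatorname{Re}(\beta^2)/2}$. Cauchy's formula on the circle $|u|=e^{\operatorname{Re}(\beta^2)/4}$ then yields, for $M\in\{L-1,L\}$,
$$\psi_M=A(1)\Big[M+1+2\sum_{n\ge1}\Phi(-\beta\sqrt n)\Big]+O(L^3e^{-cz^2}).$$

Here $A(1)=2\beta^2\nu(2\beta)$. The function $t\mapsto2\Phi(-\beta\sqrt t)$ has uniformly bounded variation on $(0,\infty)$ and integral $\beta^{-2}$. So the bracket equals $M+\frac12+\beta^{-2}+\vartheta(\beta)$, where $\vartheta$ is bounded and does not depend on $M$.

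For $M\in\{L-1,L\}$, it follows that $1-F_L(M,h)$ differs negligibly from
$$I(M)=\int_h^\infty\!\!\int_{|k|\le z/2}\varphi(z)\varphi(k)\,\nu\big(s\sqrt{2/L}\big)\big[(T+\vartheta/L)s^2+2\big]\,dk\,dz .\tag{5.2}$$
Note that $I(M)$ is an affine function of $M$.

### 5.2 The case $M>L$

Let $n\ge L$. The event $\{\xi_{n+1}\ge h;\ \xi_{n+1-L},\dots,\xi_n<h\}$ has probability $p=F_L(L-1,h)-F_L(L,h)$. It is independent of the event $\mathcal B=\{\xi_i<h\text{ for }0\le i\le n+1-2L\}$.

By Slepian's inequality, $\Pr(\xi_i\ge h\mid\mathcal B)\le\bar\Phi(h)$ for every $i$. Also, $\xi_{n+1}$ is independent of $(\xi_i)_{i\le n-L}$. Hence
$$\frac{F_L(n,h)-F_L(n+1,h)}{\Pr(\mathcal B)}=p+O\big(L\bar\Phi(h)^2\big),\qquad\frac{F_L(n,h)}{\Pr(\mathcal B)}=1+O\big(L\bar\Phi(h)\big).$$
So $\log F_L(n,h)-\log F_L(n+1,h)$ differs negligibly from $p$. Consequently, for all $M\ge L$, we have $-\log F_L(M,h)=I(M)$ up to $M$ times a negligible quantity.

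It remains to evaluate $I(M)$. By (2.3) and the definition of $\nu$, the first two derivatives of $\log\nu$ are bounded in the sector $|\operatorname{Im}x|\le\operatorname{Re}x/2$. With $y=(s-h)\sqrt{2/L}$, we therefore have
$$\frac{\nu(x_L+y)}{\nu(x_L)}=e^{-\rho y}+\ell y+O\big(|y|^2e^{C|y|}\big),\qquad\ell=(\log\nu)'(x_L)+\rho=O(x_L).$$
Insert this into (5.2) and take out the factor $\nu(x_L)$. The remainder and the term containing $\vartheta$ contribute $O(Th\varphi(h)/L)$. In the other two terms, the restriction on $k$ can be dropped at negligible cost.

For the linear term, use
$$\int\varphi(k)(s-h)s^2\,dk=(z-h)(z^2-1)-2z.$$
Its contribution is $O(x_LL^{-1/2}T\varphi(h))=O(Th\varphi(h)/L)$.

For the main term, use
$$\varphi(z)\int\varphi(k)e^{-(b-h)s}s^n\,dk=(-1)^n\varphi^{(n)}(z+b-h).$$
Its contribution is $e^{\rho x_L}[Tb\varphi(b)+2\bar\Phi(b)]$. This proves Proposition 2. ∎

### 5.3 Completion of the proof of Theorem 1

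Let $h>L^{1/6}$, and let $\kappa$ be the largest odd integer with $\kappa L\le h^6$. Define $L',M',h'$ by
$$L'=\kappa L,\qquad M'+\tfrac12=\kappa(M+\tfrac12),\qquad h'=b-\rho\sqrt{2/L'}.$$
These parameters have the same $T$ and $b$ as $L,M,h$, and $L'^{1/6}\le h'\le CL'^{1/6}$. Both propositions apply to them, and their exponent $R$ is $1+O(1/L')$. Comparing the two propositions gives
$$-\log F(T,b)=\big[Tb\varphi(b)+2\bar\Phi(b)\big]\big(1+O(h^{-6})\big).\tag{5.3}$$
Together with Proposition 2 for $L,M,h$, this proves (2.5). ∎

**Remark 1.** Fix $M\ge L\ge L_0$ and let $h\to\infty$. Then $1-F_L(M,h)\sim(M+1)\bar\Phi(h)$. By (5.3), both ratios in (2.5) tend to $e^{\rho^2/L}(M+1)/(M+\frac12)$. So the order $1/L$ is attained.

## 6 Approximating the average run length

*Proof of Theorem 2.* (a) Let $u=R(1+b)\varphi(b)$, which is bounded. By (2.2), $-\log F(t,b)^R\asymp ut$ for $t\ge1$. Hence $L\int_0^\infty F(t,b)^Rdt\asymp L/u$.

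Write $\epsilon$ for the minimum in (2.5). Theorem 1 gives
$$\sum_{M\ge L}|F_L-\widehat F_L|\le C\epsilon\sum_{M\ge L}uTe^{-cuT}\le C\epsilon L/u .$$

The terms with $M<L$ contribute $O(L^{-1/2}\log L)$. Indeed, if $h>L^{1/6}$, both $F_L$ and $\widehat F_L$ are $1-O(L^{-2})$. If $h\le L^{1/6}$, use Proposition 1 and (2.3) for $M\ge16$. For $M<16$, both terms are $\Phi(b)+O(L^{-1/2})$, because $X_0$ has density $O(L^{-1/2})$ given the increments of $X$ on $[0,16]$.

Finally, $\sum_M\widehat F_L(M,h)$ is the midpoint sum for $L\int_0^\infty F(t,b)^Rdt$. By monotonicity the two differ by at most 1. This proves (a).

(b) For fixed $h$, the same estimates hold with $R$ replaced by 1, and $\epsilon=O(L^{-3/2})$. Only the error of the midpoint sum must be improved.

By stationarity, $F(t,b)-F(t+s,b)$ is the probability of a crossing in $(0,s]$ and none in $[-t,0]$. This decreases in $t$, so $F(\cdot,b)$ is convex. The midpoint error is then bounded by an alternating sum of decreasing half-step differences. It is at most $F(0,b)-F(1/(2L),b)=O(L^{-1/2})$. ∎

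## 7 The third-order term of the decay rate

In this section $h\ge6/5$ is fixed.

### 7.1 Eigenfunctions

The windows $\omega_t=(W(t+s)-W(t))_{0\le s\le1}$ form a stationary Markov process, and $\zeta_t=\omega_t(1)$. On $L^2$ of the Wiener measure, define
$$\mathcal S_tf=\mathbb E[f(\omega_t);\ \zeta<b\text{ on }[0,t]\mid\omega_0],\qquad\mathcal Tf=\mathbb E[f(\omega_{1/L});\ \zeta_0,\zeta_{1/L}<h\mid\omega_0].$$

The windows $\omega_0$ and $\omega_1$ are independent and determine $\zeta$ on $[0,1]$. So $\mathcal S_1$ and $\mathcal T^L$ have kernels with values in $\{0,1\}$. As $L\to\infty$, both kernels converge almost everywhere, and hence in Hilbert–Schmidt norm, to the kernel $\mathcal S$ of continuous monitoring at level $h$.

The kernel $\mathcal S(\omega,\omega')$ vanishes unless $\omega(1),\omega'(1)<h$. On that set the kernel of $\mathcal S^2$ is strictly positive, as one sees by taking the intermediate window close to a steeply decreasing line. By Jentzsch's theorem [17, Ch. V], $e^{-\Lambda(h)}$ is an algebraically simple and strictly dominant eigenvalue of $\mathcal S$. Let $l,r\ge0$ be its left and right eigenfunctions, with $\langle l,r\rangle=1$.

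For large $L$, the operators $\mathcal S_1$ and $\mathcal T^L$ then also have simple dominant eigenvalues, namely $e^{-\Lambda(b)}$ and $e^{-\Lambda_L(h)}$. Choose nonnegative eigenfunctions $l_b,r_b$ of $\mathcal S_1$ with $\langle l_b,r_b\rangle=1$, and a nonnegative left eigenfunction $l_L$ of $\mathcal T^L$. We can do so in such a way that $l_b,l_L\to l$ and $r_b\to r$ in $L^2$.

By commutation and simplicity, $r_b$ is an eigenfunction of $\mathcal S_{1/L}$ and $l_L$ is a left eigenfunction of $\mathcal T$. With $J$ now denoting multiplication by $j(X_0)$, we get
$$\big(e^{-\Lambda_L(h)/L}-e^{-\Lambda(b)/L}\big)\langle l_L,Jr_b\rangle=\langle l_L,(\mathcal TJ-J\mathcal S_{1/L})r_b\rangle=:\Delta_1 ,\tag{7.1}$$
where $\langle l_L,Jr_b\rangle\to1$.

Let $\pi_h$ be the law of $h-\zeta_0$ under the Wiener measure weighted by $lr$. By the spectral gap, $\pi_h$ is the limit in total variation, as $i,n-i\to\infty$, of the law of $h-\zeta_i$ given $\max_{[0,n]}\zeta_t<h$.

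**Lemma 5.** *On $[6/5,\infty)$ the function $\Lambda$ is smooth. Locally uniformly in such $h$, the law $\pi_h$ has density*
$$-\Lambda'(h)\,y^2+\tfrac1{12}\Lambda_3(h)\,y^4+O(y^6),\qquad y\downarrow0 .$$
*Moreover, $\Lambda_3(h)-h^3\Lambda(h)\sim-6h^2\varphi(h)$ as $h\to\infty$.*

The proof is in Appendix C.

### 7.2 Proof of Theorem 3

We compare $\Delta_1$ with a quantity that involves only continuous monitoring. Choose a bounded function $f$ with compact support in $(0,\infty)$ such that $\int x^2f=0$ and $\int x^4f=c_*/2$. By Lemma 5,
$$\Delta_2:=\langle l_b,f(X_0)r_b\rangle=\int f\big(y\sqrt{L/2}\big)\,\pi_b(dy)=\frac{c_*}{24}\Big(\frac2L\Big)^{5/2}\big(\Lambda_3(h)+o(1)\big).\tag{7.2}$$
We will show that
$$\Delta_1-\Delta_2=o(L^{-5/2}).\tag{7.3}$$
Theorem 3 then follows from (7.1), (7.2) and the value of $c_*$ in Lemma 1.

Apply the eigenvalue equations on both sides. Up to factors tending to $e^{8\Lambda(h)}$, each of $\Delta_1$ and $\Delta_2$ becomes an expectation $\mathbb ED$ as in Section 4, with monitoring on $[-4L,4L]$. The eigenfunctions, evaluated at $\omega_{-4}$ and $\omega_4$, become part of $w_{\rm far}$, and $\mathbb Ew_{\rm far}\le C$. The local kernels are
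$$K^{(1)}_m=Q^m\mathcal EP^{m-1},\qquad K^{(2)}_m(x,y)=\int f(u)p_m(u,x)p_m(u,y)\,du .$$

Write $p_t^{(i)}(y)=\partial_u^ip_t(u,y)|_{u=0+}$. Taylor's formula, (3.3), (3.4) and Lemma 3(d) give, in the norm of (4.4),
$$\begin{aligned}K^{(1)}_m&=\frac{c_*}6\,p_m^{(1)}\otimes p_m^{(3)}+O(m^{-5/2}),\\ K^{(2)}_m&=\frac{c_*}{12}\big(p_m^{(1)}\otimes p_m^{(3)}+p_m^{(3)}\otimes p_m^{(1)}\big)+O(m^{-3}).\end{aligned}\tag{7.4}$$
In particular, (4.4) holds with $\eta_m=1/m$ and $a=d=N\asymp L$. The only properties of $\delta$ used in Lemma 4 were (4.1) and (4.4). So, in both cases,
$$|\mathbb ED-\mathbb ED_m|\le CL^{-5/2}\sqrt{m/L}.\tag{7.5}$$

Pass to a subsequence along which $N/L$ converges. Take $m=2^{-n}N$ with $n\ge1$ fixed, so that $m/L\to s>0$. Put $Y_t=(h-\zeta_t)/\sqrt2$. Let $\mathcal A_s$ be the event that $\zeta_t<h$ for all $|t|\le4$ at distance at least $s$ from $\{-1,0,1\}$. Define
$$\Gamma_{ik}=\mathbb E\Big[l(\omega_{-4})\,r(\omega_4)\,\frac{p_s^{(i)}(Y_{-s})\,p_s^{(k)}(Y_s)}{\varphi_{2s}(Y_s-Y_{-s})};\ \mathcal A_s\Big].$$

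By (4.3), (7.4) and Brownian scaling, $L^{5/2}\mathbb ED_m$ tends to $\frac{c_*}6\Gamma_{13}$ in the first case and to $\frac{c_*}{12}(\Gamma_{13}+\Gamma_{31})$ in the second. To justify these limits, note three facts:

- The indicators converge almost surely.
- The eigenfunctions converge in $L^2$ and are independent of each other and of the ratio (4.3).
- The rescaled ratio converges in $L^1$, because $(X_{-m},X_m)$ has density at most $CL^{-1/2}\varphi_{2m}(y-x)$.

The time reversal $W(t)\mapsto-W(1-t)$ sends $\zeta_t$ to $\zeta_{-t}$ and interchanges the roles of $l$ and $r$. Hence $\Gamma_{13}=\Gamma_{31}$, and the two limits coincide.

By (7.5), $\limsup L^{5/2}|\Delta_1-\Delta_2|\le C2^{-n/2}$ along the subsequence. Since $n$ and the subsequence are arbitrary, (7.3) follows. ∎

**Remark 2.** As $M\to\infty$, the ratio of logarithms in (2.5) tends to $\Lambda_L(h)/(R\Lambda(b))$. By Theorem 3 and (2.3),
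$$\Lambda_L(h)-R\Lambda(b)=-\frac{\zeta_{\rm R}(-1/2)}{12\sqrt\pi}\,\frac{\Lambda_3(h)-h^3\Lambda(h)+o(1)}{L^{3/2}} .$$
By Lemma 5, the coefficient is nonzero for all large $h$. So the order $L^{-3/2}$ is attained.

## Appendices

### Appendix A: Proof of Lemma 1

Put $m_i=\int_0^\infty x^i(V(x)-x)\,dx$. By (3.1),
$$\Psi(s):=s^2\int_0^\infty e^{-sx}V(x)\,dx=\frac{e^{-\rho s}\,s\,\mathbb EH}{1-\mathbb Ee^{-sH}}=1+m_0s^2-m_1s^3+O(s^4).$$
The Wiener–Hopf factorisation [7, Ch. XVIII] reads $|1-\mathbb Ee^{ikH}|^2=1-e^{-k^2/2}$. With $u=k^2/2$, it gives
$$|\Psi(ik)|^2=\frac u{1-e^{-u}}=1+\frac u2+u\,\Theta(u),\qquad\Theta(u)=\frac1{e^u-1}-\frac1u+\frac12 .$$
Comparing the coefficients of $k^2$ shows that $m_0=-1/8$.

Next we compute $m_1$. The classical formula $\int_0^\infty u^{z-1}\Theta(u)\,du=\Gamma(z)\zeta_{\rm R}(z)$, valid for $-1<z<0$, gives
$$\alpha:=\frac1\pi\int_0^\infty\frac{\Theta(k^2/2)}{k^2}\,dk=-\frac{\zeta_{\rm R}(-1/2)}{\sqrt{2\pi}} .$$
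Let $\chi(k)=\log|\Psi(ik)|^2$, so that $\chi'(k)=k/2-k\Theta(k^2/2)$.

The function $e^{\rho s}\Psi(s)$ has no zeros in the closed right half-plane, and its modulus there is of order $1+|s|$. For $s>0$, Poisson's formula gives
$$\rho s+\log\Psi(s)=\frac s\pi\int_0^\infty\frac{\chi(k)}{s^2+k^2}\,dk.$$
Compare the terms of order $s^3$ as $s\downarrow0$ and integrate by parts. This gives
$$m_1=\frac1\pi\int_0^\infty\frac{\chi(k)-k^2/4}{k^4}\,dk=-\frac\alpha3 .$$

Using $m_0=-1/8$, we also have
$$\frac{|\Psi(ik)-1|^2}{k^4}=\frac{\Theta(k^2/2)}{2k^2}-\frac2{k^2}\int_0^\infty(1-\cos kx)(V(x)-x)\,dx .$$
Parseval's identity therefore yields $\int_0^\infty(V-x)^2dx=\alpha/2-m_1$. Hence
$$\int_0^\infty(V^2-x^2)\,dx=\alpha/2+m_1=\alpha/6.$$
This integral is the analogue of Bethe's effective range integral [1].

Finally, $\mathcal E$ maps the function $x^3$ to $Q(x^2V)-x^2QV-3V$. By the symmetry of $Q$,
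$$\int_0^AV\,[Q(x^2V)-x^2QV]\,dx=\iint_{x<A<y}Q(x,y)V(x)V(y)(y^2-x^2)\,dx\,dy .$$
As $A\to\infty$, replacing $Q$ and $V$ by $P$ and $x$ changes the right side by $o(1)$. The same identity holds for $P$ and $x$, and its left side is then $\int_0^A3x^2dx$. Thus $c_*=-3\int_0^\infty(V^2-x^2)\,dx=-\alpha/2$. ∎

### Appendix B: Proof of Lemma 2

We may assume $0\le x\le\sqrt n$. Let $\tau'$ be the first positive integer time at which $Z\notin(0,2\sqrt n)$. Given the past and the side of exit, the overshoot is stochastically smaller than $|N(0,1)|$. Wald's two identities therefore give
$$\Pr(Z_{\tau'}\ge2\sqrt n)\le C(1+x)/\sqrt n,\qquad\mathbb E\tau'\le C(1+x)\sqrt n .$$
On $\{\tau'>n\}$ the exponential in the lemma is bounded, and $\Pr(\tau'>n)\le\mathbb E\tau'/n$. On $\{\tau'\le n,\ Z_{\tau'}\ge2\sqrt n\}$ its conditional expectation is bounded, by the strong Markov property. This proves the first claim. The second follows by exponential tilting. ∎

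### Appendix C: Proof of Lemma 5

For $h\ge6/5$ we have $\Lambda(h)\le-\log F(1,6/5)<0.62<h^2/2$. So $w_*=\sqrt{h^2-2\Lambda(h)}$ is positive. For $w>0$ put
$$z=e^{(h^2-w^2)/2},\qquad S_a=\frac1{\sqrt{2\pi}}\sum_{i\ge1}i^{-a}e^{-iw^2/2}.$$

**A determinantal process.** Multiply (2.1) by $z^{n+1}$ and sum over $n\ge0$. This defines a measure on configurations $0<y_1<\dots<y_n<Y=y_{n+1}$. Since $F(n,h)\asymp e^{-n\Lambda(h)}$ by Section 7.1, its total mass is finite exactly when $w>w_*$.

The density of this measure is $e^{hY}\det[\mathcal K(y_i,y_{k+1})]$, where $\mathcal K(u,v)=e^{-w^2/2}\varphi(u-v)$. On $L^2(0,Y)$ the operator $\mathcal K$ has norm less than 1. Put $\mathcal G=\sum_{i\ge1}\mathcal K^i$.

Move the last column of the determinant to the front. The rows are then indexed by $0,y_1,\dots,y_n$ and the columns by $Y,y_1,\dots,y_n$. Now apply Fredholm's formula for minors:
$$\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{(0,Y)^n}\mathcal K\begin{pmatrix}u_1\dots u_p&y_1\dots y_n\\v_1\dots v_p&y_1\dots y_n\end{pmatrix}dy=\det(I-\mathcal K)\det[\mathcal G(u_i,v_k)]_{i,k=1}^p .$$
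It shows that $Y$ has density $e^{hY}\det(I-\mathcal K)\mathcal G(0,Y)$. It also shows, by a Schur complement, that given $Y$ the points $y_1,\dots,y_n$ form a determinantal process with kernel
$$\frac{\mathcal G(u,Y)\mathcal G(0,v)}{\mathcal G(0,Y)}-\mathcal G(u,v).\tag{C.1}$$

**The limit $Y\to\infty$.** The function $\widetilde{\mathcal G}(u,v)=e^{w(v-u)}\mathcal G(u,v)$ is the Green density of the random walk with $N(w,1)$ steps, killed outside $(0,Y)$. Without killing, the Green density is bounded. It tends to $1/w$ at $+\infty$ and to 0 at $-\infty$.

Let $q$ be the probability that this walk, started at 0, stays positive forever. Subtract the visits made after the first exit, and use time reversal at the upper end. As $u,v,Y-u,Y-v\to\infty$, we get
$$\widetilde{\mathcal G}(0,v)\to q/w,\qquad\widetilde{\mathcal G}(u,Y)\to q/w,\qquad\widetilde{\mathcal G}(0,Y)\to q^2/w,$$
locally uniformly in $w$.

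For $|u-v|\le1$, the kernel (C.1) is therefore bounded, and far from the ends it tends to $\gamma(v-u)$, where
$$\gamma(y)=\frac{e^{-wy}}w-\sum_{i\ge1}e^{-iw^2/2}\varphi_i(y).$$

Moreover, $Y^{-1}\log\det(I-\mathcal K)=-\sum_i\operatorname{tr}\mathcal K^i/(iY)\to-S_{3/2}$. So the density of $Y$ is $\exp\{(h-w-S_{3/2}+o(1))Y\}$. It is integrable exactly when $w>w_*$, and hence
$$h=w+S_{3/2}\quad\text{at }w=w_* .\tag{C.2}$$

**Small gaps.** Let $w\downarrow w_*$. The total mass diverges, while the mass of $\{Y\le Y_0\}$ and of $\{n\le n_0\}$ stays bounded for any fixed $Y_0,n_0$. Consider the mean number of gaps $y_{i+1}-y_i=h-\zeta_i$ in a given set, divided by the mean number of all gaps. This ratio tends to the $\pi_h$-measure of the set.

Apart from the two end gaps, a gap is a pair of points with no third point between them. Counting pairs and triples, we find that for $0<y<1$ the density of $\pi_h$ equals
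$$\frac{\gamma(0)^2-\gamma(y)\gamma(-y)}{\gamma(0)}+O(y^7),\qquad w=w_* .\tag{C.3}$$
The error term arises as follows. A $3\times3$ determinant of the smooth kernel $\gamma$ is $O(y^6)$ when the three points lie within distance $y$, and we integrate over the middle point.

**The coefficients.** From now on $w=w_*$. Let $\gamma_i=\gamma^{(i)}(0)$. By (C.2),
$$\gamma_0=\frac1w-S_{1/2},\quad\gamma_1=-1,\quad\gamma_2=h,\quad\gamma_3=-w^2,\quad\gamma_4=w^3-3S_{5/2}.$$
Comparing $S_{1/2}$ with an integral shows that $\gamma_0>0$.

Since $dS_a/dw=-wS_{a-1}$, equation (C.2) gives $dh/dw=w\gamma_0$. Hence $\Lambda$ is smooth and $1/\gamma_0=h-\Lambda'$.

Likewise $d\gamma_4/dw=3wh$, so $d\gamma_4/dh=3h(h-\Lambda')$. By (2.2), $\gamma_4-h^3\to0$ as $h\to\infty$. Therefore
$$\gamma_4=h^3-3h\Lambda-3\int_h^\infty\Lambda(u)\,du .$$

The coefficient of $y^2$ in (C.3) is $\gamma_1^2/\gamma_0-\gamma_2=-\Lambda'$. The coefficient of $y^4$ is
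$$-\frac1{12}\Big[\gamma_4+\frac{3\gamma_2^2-4\gamma_1\gamma_3}{\gamma_0}\Big]=-\frac1{12}\big[\gamma_4+(8\Lambda-h^2)(h-\Lambda')\big]=\frac{\Lambda_3(h)}{12}.$$

Finally, as $h\to\infty$ we have $S_a=\varphi(h)+O(h\varphi(h)^2)$. Hence $\Lambda=h\varphi+O(h^2\varphi^2)$ and $\Lambda'=(1-h^2)\varphi+O(h^3\varphi^2)$. It follows that $\Lambda_3-h^3\Lambda=(3-6h^2)\varphi+O(h^5\varphi^2)$. ∎
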